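# Exact convexity thresholds and a conic reformulation for joint probabilistic constraints with elliptical rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear joint probabilistic constraints with $K\ge2$ elliptically distributed rows, joined by a copula that does not depend on the decision. Fix the copula, the standardized marginals, a level $p\in(1/2,1)$, and bounds on the Mahalanobis norms of the location vectors. We prove that the feasible set is convex for all data obeying these bounds if and only if one explicit subset of $\mathbb R^K$ is convex. The copula is arbitrary, densities are not required, and scale matrices may be singular. The proof rests on an exact second-order cone description of each row in which the safety factor is a variable. For Archimedean copulas, a common marginal and a common bound, the best uniform threshold is determined up to a factor of two in risk, under a smoothness assumption. For normal, Student ($\nu\ge2$) and Laplace rows with a Gumbel–Hougaard copula it is determined exactly. For independent centered normal rows it is about $0.824$; the sufficient level of Cheng, Houda and Lisser is $0.921$.

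**Keywords** Chance constrained programming · Eventual convexity · Copulas · Elliptical distributions · Second-order cone programming

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

Consider the *chance-constrained problem with random matrix*

$$\min c^Tx\quad\text{subject to}\quad \mathbb P\{Tx\le h\}\ge p,\ x\in X,\tag{1}$$

where $X\subseteq\mathbb R^n$ is closed and convex and $h\in\mathbb R^K$. The $k$-th row of $T$ is elliptical, with location $\mu_k$, scale matrix $\Sigma_k$ and standardized one-dimensional distribution function $\Psi_k$. Throughout, $K\ge2$ and $p\in(1/2,1)$. We ask for which $p$ the feasible set $X(p)$ is convex.

Our starting point is Theorem 3 of Cheng, Houda and Lisser [4]. They assume that $\Sigma_k\succ0$ and that the rows are joined by an Archimedean copula independent of $x$. They also assume that $\Psi_k$ has a density $f_k$ such that $t^{r_k+1}f_k(t)$ decreases for $t>t_k^*>0$, with some $r_k>1$. Then $X(p)$ is convex for

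$$p>\max_k\Psi_k\left(\max\left\{t_k^*,\ \frac{r_k+1}{r_k-1}\,\frac{\|\mu_k\|}{\sqrt{\lambda_{\min}(\Sigma_k)}}\right\}\right).\tag{2}$$

If $\mu_k=0$, the value $r_k=1$ is allowed and the second term is dropped. We replace this sufficient condition by a necessary and sufficient one.

### 1.1 Survey of literature

For one normal row, convexity at all levels $p\ge1/2$ goes back to van de Panne and Popp [16] and Kataoka [11]. Henrion [8] treated one elliptical row. Prékopa et al. [17] studied independent normal rows with proportional covariance matrices. For general independent normal rows, Henrion and Strugarek [9] proved convexity above a computable level. Copulas were brought into the subject in [10], and this direction was continued in [1,3,4]. Van Ackooij and Malick [2] and Laguel et al. [12] developed general sufficient conditions based on the spherical-radial decomposition and on transformed concavity.

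Several papers address the size of the threshold. Minoux and Zorgati [13] characterized local concavity of the probability function of one normal row. Nguyen et al. [15] and Zhang and Lisser [18] allowed decision-dependent Gumbel–Hougaard copulas, which we do not consider. Zhang and Lisser also optimized the generalized concavity estimate behind (2). For $h_k>0$, their Theorem 6 amounts to replacing $\|\mu_k\|/\sqrt{\lambda_{\min}(\Sigma_k)}$ by the Mahalanobis norm $(\mu_k^T\Sigma_k^{-1}\mu_k)^{1/2}$. If these norms are at most $m$ and the rows are normal, optimizing over $r_k$ as in [4, Corollary 3] gives

$$p>\Phi(\tau_0),\qquad \tau_0:=\tfrac12\big(m+\sqrt{m^2+8}\big).\tag{3}$$

Zhang and Lisser ask for the best threshold for convexity of the feasible set itself. They point out that their own thresholds are best only within the method used [18, Section 1 and Remark 2].

We answer this question for a fixed copula, uniformly over all data with prescribed bounds on the Mahalanobis norms. Theorem 1 gives the exact criterion for every copula. Theorems 2–4 evaluate it for Archimedean copulas under increasingly specific assumptions. For independent normal rows, for example, the exact condition is

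$$p\ge\Phi(\tau)^2,\qquad\text{where }\tau\in(m,\tau_0)\text{ solves }\ (\tau-m)\Big(\tau+\frac{\Phi'(\tau)}{\Phi(\tau)}\Big)=2 .$$

Exactness always refers to the whole class of data. A particular instance may be convex at lower levels.

Section 2 fixes the model and Section 3 develops the convexity tools. The main results are in Section 4. Section 5 lists numerical values, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Dependence

A *copula* $C$ is a distribution function on $[0,1]^K$ with uniform marginals. We use the following standard facts [14]. Every copula is continuous and nondecreasing, and

$$1-\sum_k(1-u_k)\le C(u)\le\min_k u_k.\tag{4}$$

An *Archimedean* copula has a continuous, convex, strictly decreasing generator $\psi:[0,1]\to[0,\infty]$ with $\psi(1)=0$, and satisfies $\psi(C(u))=\min\{\psi(0),\sum_k\psi(u_k)\}$. Hence

$$C(u)\ge p\iff\sum_k\psi(u_k)\le\psi(p).\tag{5}$$

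The *Gumbel–Hougaard* copula has $\psi(u)=(-\ln u)^\theta$ with $\theta\ge1$. The case $\theta=1$ is independence.

### 2.2 Elliptically symmetric rows

The row $T_k$ is *elliptical* if its characteristic function is $e^{iz^T\mu_k}\varphi_k(z^T\Sigma_kz)$ with $\Sigma_k\succeq0$; see [7]. Let $\Psi_k$ be the symmetric distribution function with characteristic function $\varphi_k(t^2)$, extended by $\Psi_k(-\infty)=0$ and $\Psi_k(\infty)=1$. Its $p$-quantile $q_k$ is nonnegative, and $\Psi_k(t)\ge p$ if and only if $t\ge q_k$. Put

$$\sigma_k(x):=\sqrt{x^T\Sigma_kx},\qquad g_k(x):=\sup\{t\in\mathbb R\mid\mu_k^Tx+t\sigma_k(x)\le h_k\}.$$

Thus $g_k(x)=(h_k-\mu_k^Tx)/\sigma_k(x)$ if $\sigma_k(x)>0$, and $g_k(x)=\pm\infty$ otherwise. In all cases $\mathbb P\{T_k^Tx\le h_k\}=\Psi_k(g_k(x))$.

As in [4], the rows are joined by a copula $C$ that is the same for all $x\in X$. The feasible set is then

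$$X(p)=\big\{x\in X\mid C\big(\Psi_1(g_1(x)),\dots,\Psi_K(g_K(x))\big)\ge p\big\}.\tag{6}$$

From now on, (6) is the definition of $X(p)$.

**Definition 1** Fix $C$, $\Psi_1,\dots,\Psi_K$ and numbers $m_1,\dots,m_K\ge0$. An *instance* consists of $n$, $X$ and the triples $(\mu_k,\Sigma_k,h_k)$. It is *admissible* if

$$Q_k:=m_k^2\Sigma_k-\mu_k\mu_k^T\succeq0,\qquad k=1,\dots,K.$$

We call $p$ a *convexity level* if $X(p)$ is convex for every admissible instance.

For $\Sigma_k\succ0$, admissibility means $\mu_k^T\Sigma_k^{-1}\mu_k\le m_k^2$.

*Remark 1* Requiring one copula for all $x$ is a real restriction. For a given $C$, not every instance need come from a random matrix. This does not affect the sufficiency statements. For necessity we give two counterexamples. The first has singular scale matrices and comes from a random matrix for every $C$. The second has positive definite scale matrices and concerns the set (6). It comes from a random matrix when the rows are independent and the $\varphi_k$ are generators in dimension $n$, as the normal, Student and Laplace generators are.

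## 3 Convexity

### 3.1 Conic description of the standardization functions

The arguments of [4,9,18] use powers of $g_k$. We use $1/(g_k-m_k)$ instead. This is a transformation in the sense of [12], and its epigraph turns out to be second-order cone representable. We drop the index $k$ and put $1/0:=\infty$.

**Lemma 1** *Let $m\ge0$, $\Sigma\succeq0$, $Q=m^2\Sigma-\mu\mu^T\succeq0$, $h\in\mathbb R$ and $v\ge0$. Then $g(x)\ge m+1/v$ if and only if there is $s\in\mathbb R$ with*

$$\begin{gathered}\sigma(x)\le s\le hv,\qquad \mu^Tx+ms\le h,\\ (\mu^Tx+ms)^2+x^TQx\le 2m\,(hv-s)\,(h-\mu^Tx-ms).\end{gathered}\tag{7}$$

*In the variables $(x,v,s)$, this system consists of linear inequalities, one second-order cone constraint and one rotated second-order cone constraint.*

*Proof.* Write $\sigma=\sigma(x)$ and $N=\mu^Tx+m\sigma$. Since $Q\succeq0$, we have $|\mu^Tx|\le m\sigma$, so $N\ge0$.

If $s$ satisfies (7), so does $s=\sigma$. Indeed, lowering $s$ to $\sigma$ does not increase the left side of the last inequality, and does not decrease either nonnegative factor on its right. For $s=\sigma$, the left side equals

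$$N^2+m^2\sigma^2-(\mu^Tx)^2=2m\sigma N .$$

Also $(hv-\sigma)(h-N)=hv(h-N)-h\sigma+\sigma N$. Hence (7) is solvable if and only if

$$\sigma\le hv,\qquad N\le h,\qquad h\sigma\le hv(h-N).\tag{8}$$

This includes $m=0$, where $N=0$ and the third inequality follows from the first two.

If $\sigma=0$, then $\mu^Tx=N=0$. Both (8) and $g(x)\ge m+1/v$ then say that $h\ge0$.

If $\sigma>0$, then $g(x)\ge m+1/v$ is equivalent to $\sigma\le v(h-N)$. This inequality forces $h>N\ge0$ and implies (8). Conversely, (8) forces $h>0$, and we may divide its last inequality by $h$. □

### 3.2 Convexity of a separable constraint

Let $G_k:[0,\infty)\to[0,\infty)$ be continuous with $G_k(0)=0$, and of class $C^2$ with $G_k'>0$ on $(0,\infty)$. For $\beta>0$ put

$$E_\beta:=\Big\{v\in\mathbb R^K_+\ \Big|\ \sum_kG_k(v_k)\le\beta\Big\},\qquad O_K:=\Big\{v\in(0,\infty)^K\ \Big|\ \sum_kG_k(v_k)<\beta\Big\}.$$

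By continuity and strict monotonicity, $E_\beta$ is the closure of $O_K$. Define $a_k$ on $(0,\sup G_k)$ by

$$a_k(G_k(v)):=G_k''(v)/G_k'(v)^2 .$$

This quotient underlies the convexity index of Debreu and Koopmans [6] and Crouzeix and Lindberg [5]. They used it to decide when all sublevel sets of a separable sum are convex. We need a version for a single level.

**Lemma 2** *Let $0<\beta<\min_k\sup G_k$. Then $E_\beta$ is convex if and only if*

$$\sum_ka_k(y_k)\,d_k^2\ge0\quad\text{whenever all }y_k>0,\quad\sum_ky_k=\beta,\quad\sum_kd_k=0.\tag{9}$$

*Condition (9) implies*

$$a_i(y)+a_j(\beta-y)\ge0\qquad\text{for all }i\ne j\text{ and }0<y<\beta.\tag{10}$$

*If every function $y\mapsto ya_k(y)$ is nonincreasing, then (10) implies (9).*

*Proof.* For $\hat v=(v_1,\dots,v_{K-1})\in O_{K-1}$ let $\eta(\hat v):=G_K^{-1}\big(\beta-\sum_{k<K}G_k(v_k)\big)$. Then

$$O_K=\{(\hat v,v_K)\mid \hat v\in O_{K-1},\ 0<v_K<\eta(\hat v)\}.$$

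Move $\hat v$ with constant velocity and keep $v_K=\eta(\hat v)$. Put $y_k=G_k(v_k)$ and $d_k=G_k'(v_k)\dot v_k$. Differentiating $\sum_kG_k(v_k)=\beta$ twice gives

$$\sum_kd_k=0,\qquad G_K'(v_K)\,\ddot v_K=-\sum_ka_k(y_k)d_k^2 .$$

Every pair $(y,d)$ in (9) arises in this way.

If (9) fails, $\eta$ is strictly convex on a short segment. The corresponding chord has its endpoints in $E_\beta$ and its midpoint outside.

If (9) holds, we show by induction on $K$ that $O_K$ is convex. The set $O_1$ is an interval. Taking $d_K=0$ and $y_K\to0$ shows that (9) holds for the first $K-1$ functions, so $O_{K-1}$ is convex. The Hessian of $\eta$ is negative semidefinite on this set. Hence $O_K$ and its closure $E_\beta$ are convex.

To obtain (10), take $d_i=-d_j=1$, set the other $d_k$ to zero, and let the other $y_k$ tend to zero.

Finally, assume (10) and the monotonicity, and take $(y,d)$ as in (9). There is nothing to prove unless some $a_k(y_k)$ is negative, say $a_1(y_1)=-\alpha<0$. Put $Y=\beta-y_1$. For $k\ge2$ we have $y_ka_k(y_k)\ge Ya_k(Y)\ge Y\alpha$. The Cauchy–Schwarz inequality gives

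$$\sum_{k\ge2}a_k(y_k)d_k^2\ge\alpha Y\sum_{k\ge2}\frac{d_k^2}{y_k}\ge\alpha\Big(\sum_{k\ge2}d_k\Big)^2=\alpha d_1^2.\qquad\square$$

### 3.3 Regular functions

**Definition 2** A *profile* is a function $F\in C^3[0,\infty)$ with $F'<0$ and $F(\infty)=0$. We associate with it

$$R:=-1/F',\qquad M:=FR,\qquad S:=RR''-\tfrac12R'^2 .$$

The profile is *regular* if

- (R1) $S$ is positive and nondecreasing on $(0,\infty)$;
- (R2) $s^2M''(t)-2sM'(t)+2M(t)\ge0$ whenever $0<s\le t$.

The function $S\circ F^{-1}$ is the Schwarzian derivative of $F^{-1}$. Direct differentiation gives

$$M'=FR'-1,\qquad M''=FR''-R'/R,\qquad F^2S=\tfrac12+MM''-\tfrac12M'^2.\tag{11}$$

**Lemma 3** *If $F$ is regular and $\theta\ge1$, then $F^\theta$ is regular.*

*Proof.* The function $M$ of $F^\theta$ is $M/\theta$, so (R2) is preserved. By (11), the function $S$ of $F^\theta$ is

$$\tfrac12(1-\theta^{-2})F^{-2\theta}+\theta^{-2}F^{2-2\theta}S,$$

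which is positive and nondecreasing. □

Below, "Laplace" refers to the generator $\varphi(t)=(1+t/2)^{-1}$. For it, $\Psi(t)=1-\frac12e^{-\sqrt2t}$ on $[0,\infty)$.

**Lemma 4** *The profile $F=-\ln\Psi$ is regular if $\Psi$ is the standard normal distribution function, the Student distribution function with $\nu\ge2$ degrees of freedom, or the Laplace distribution function.*

*Proof.* *Normal and Student distributions.* Put $\gamma=0$ in the normal case and $\gamma=1/\nu\le1/2$ in the Student case. Let $w=1+\gamma t^2$. The density $f$ satisfies $wf'=-(1+\gamma)tf$, and $R=\Psi/f$. Successive differentiation gives

$$\begin{aligned}wR'&=w+(1+\gamma)tR,\\ wR''&=2\gamma t+(1+\gamma)R+(1-\gamma)tR',\\ wR'''&=2\gamma+2R'+(1-3\gamma)tR'',\\ wR''''&=3(1-\gamma)R''+(1-5\gamma)tR'''.\end{aligned}\tag{12}$$

We first record two estimates:

$$R(0)^2\ge\pi/2,\qquad R(t)>tw\quad(t\ge0).\tag{13}$$

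The first says that $f(0)^2\le1/(2\pi)$. This is an equality in the normal case. In the Student case it follows from $\Gamma(\frac{\nu+1}2)^2\le\frac\nu2\Gamma(\frac\nu2)^2$, a consequence of the log-convexity of $\Gamma$. For the second estimate, $(twf)'=(1-(1-2\gamma)t^2)f\le f$, so $twf\le\Psi-\frac12$.

By (12), $R$, $R'$ and $R''$ are positive on $[0,\infty)$, and $R'''(0)=2(1+\gamma)>0$. At a first zero of $R'''$ we would have $R''''>0$, which is impossible. Thus $R'''>0$ and $S'=RR'''>0$. Since $S(0)=(1+\gamma)R(0)^2-\frac12>0$, condition (R1) holds.

For (R2), put $r_j=R^{(j)}/R^{(j-1)}$ for $j=1,\dots,4$, and $Z=r_1+r_3-2r_2$. We claim that $Z<0$ on $[0,\infty)$. By (13) and $\pi>3$,

$$Z(0)=3/R(0)-2(1+\gamma)R(0)<0 .$$

At a zero of $Z$, write $d=r_2-r_1=r_3-r_2$. From $r_j'=r_j(r_{j+1}-r_j)$ we get

$$Z'=r_1r_2+r_3r_4-2r_2r_3-2d^2.$$

Divide the last three equations of (12) by $R$, $R'$ and $R''$, respectively, and substitute. This gives

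$$\begin{aligned}\tfrac12wZ'&=\frac{\gamma t}{R}-\frac{2\gamma}{R'}-\gamma-2\gamma td-wd^2\\&=\gamma\Big(\frac tR-\frac1w\Big)-\frac{2\gamma}{R'}-w\Big(d+\frac{\gamma t}{w}\Big)^2 .\end{aligned}$$

For $\gamma>0$ this is negative by (13). For $\gamma=0$ it equals $-d^2$, and $d\ne0$ because $r_1r_2=1+tr_1$ while $r_2r_3=2+tr_2$. So $Z'<0$ at every zero of $Z$. Hence $Z$ has no first zero, and the claim follows.

Now let $H=R'/(RR'')=1/(Rr_2)$. Then $H'=-HZ-1/R$, so $(F-H)'=HZ<0$. By (12) and (13), $Rr_2\ge(1-\gamma)t^2$, so $F-H\to0$ at infinity. Therefore $F>H$, and (11) gives

$$M''=R''(F-H)>0.$$

As $t\to\infty$, the usual tail expansions give $(1-\Psi)/f=\gamma t+O(1/t)$ and $1-\Psi=O(t^{-2})$. Consequently

$$M=\frac{-\Psi\ln\Psi}{f}=\frac{1-\Psi}{f}\,\big(1+O(1-\Psi)\big)=\gamma t+O(1/t).$$

The convex function $M-\gamma t$ tends to zero, so it is nonnegative and nonincreasing. Thus $M(t)-sM'(t)\ge\gamma(t-s)\ge0$ for $0<s\le t$. Together with $M''>0$, this proves (R2).

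*Laplace distribution.* Regularity is invariant under rescaling of $t$, so take $\Psi=1-\frac12e^{-t}$. Then $R=2e^t-1$ and $S=2e^t(e^t-1)$, which gives (R1). Expanding the logarithm,

$$M(t)=1-\sum_{j\ge1}\frac{2^{-j}e^{-jt}}{j(j+1)} .$$

For $0<s\le t$ we have $j^2s^2+2js+2\le2e^{jt}$. Hence

$$s^2M''-2sM'+2M=2-\sum_{j\ge1}\frac{2^{-j}e^{-jt}(j^2s^2+2js+2)}{j(j+1)}\ge2-2\sum_{j\ge1}\frac{2^{-j}}{j(j+1)}>0.\qquad\square$$

## 4 Problems with random matrices – main result

### 4.1 Exact criterion and conic reformulation

Put $b_k:=\min\{m_k,q_k\}$ and define

$$D(p):=\big\{v\in\mathbb R^K_+\ \big|\ C\big(\Psi_1(b_1+1/v_1),\dots,\Psi_K(b_K+1/v_K)\big)\ge p\big\}.\tag{14}$$

This set does not depend on the instance. It is closed, because each $\Psi_k$ is upper semicontinuous and $C$ is continuous and nondecreasing.

**Theorem 1** *Let the copula $C$, the symmetric marginals $\Psi_k$, the bounds $m_k\ge0$ and the level $p\in(1/2,1)$ be arbitrary.*

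1. *The level $p$ is a convexity level if and only if $D(p)$ is convex.*
2. *If $p>\max_k\Psi_k(m_k)$, then for every admissible instance $X(p)$ is the projection onto $x$ of the set*

$$\begin{aligned}&\sigma_k(x)\le s_k\le h_kv_k,\qquad\mu_k^Tx+m_ks_k\le h_k,\\&(\mu_k^Tx+m_ks_k)^2+x^TQ_kx\le2m_k(h_kv_k-s_k)(h_k-\mu_k^Tx-m_ks_k),\\&x\in X,\quad v\in D(p),\qquad k=1,\dots,K.\end{aligned}\tag{15}$$

3. *Suppose that $D(p)$ is not convex, and let $n\ge2$. There is an admissible instance with $X=\mathbb R^n_+$ and scale matrices of rank at most one which comes from a random matrix and has nonconvex $X(p)$. If $D(p)\cap(0,\infty)^K$ is not convex, there is also an admissible instance with all $\Sigma_k\succ0$ for which the set (6) is not convex.*

*Proof.* *Sufficiency and assertion 2.* Let $J=\{k\mid q_k\le m_k\}$. This set is empty exactly when $p>\max_k\Psi_k(m_k)$. Suppose that $J$ is empty or that $D(p)$ is convex. We claim that a point $x\in X$ belongs to $X(p)$ if and only if there is $v\in D(p)$ with

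$$g_k(x)\ge q_k\quad(k\in J),\qquad g_k(x)\ge m_k+1/v_k\quad(k\notin J).\tag{16}$$

Let $x\in X(p)$. By (4), $g_k(x)\ge q_k$ for all $k$. For $k\notin J$ we thus have $g_k(x)>m_k$, and we set $v_k=1/(g_k(x)-m_k)\in[0,\infty)$. For $k\in J$ we set $v_k=0$. Then (16) holds, and $v\in D(p)$ by monotonicity of $C$.

Conversely, let $v\in D(p)$ satisfy (16). If $J$ is empty, monotonicity gives $x\in X(p)$. Otherwise $D(p)$ is closed and convex. For $k\in J$ it contains the half-axis $\mathbb R_+e_k$, because $b_k=q_k$. So $e_k$ is a recession direction, and

$$v+\lambda\sum_{k\in J}e_k\in D(p)\qquad\text{for all }\lambda\ge0 .$$

Let $\lambda\to\infty$. By right-continuity of $\Psi_k$, the inequality in (14) holds with arguments $q_k$ for $k\in J$ and $m_k+1/v_k$ for $k\notin J$. By (16) and monotonicity, $x\in X(p)$. The claim is proved.

The first conditions in (16) read $\mu_k^Tx+q_k\sigma_k(x)\le h_k$, and they are convex since $q_k\ge0$. By Lemma 1, the remaining ones define convex sets in $(x,v)$. If $D(p)$ is convex, $X(p)$ is therefore a projection of a convex set. If $J$ is empty, the claim and Lemma 1 give (15).

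*Necessity and assertion 3.* Take $v,v'\in D(p)$ and $\lambda\in(0,1)$ with $z=\lambda v+(1-\lambda)v'\notin D(p)$. Put

$$\alpha_k=(v_k,v_k',0,\dots,0)^T,\qquad\mu_k=-b_k\alpha_k,\qquad\Sigma_k=\alpha_k\alpha_k^T,\qquad h_k=1 .$$

This instance is admissible, and $g_k(x)=b_k+1/(\alpha_k^Tx)$ on $X=\mathbb R^n_+$. Hence $e_1,e_2\in X(p)$, while $\bar x=\lambda e_1+(1-\lambda)e_2\notin X(p)$.

To realize the instance, let $\xi$ have copula $C$ and marginals $\Psi_k$, and put $T_k=(\xi_k-b_k)\alpha_k$. These rows are elliptical with the required parameters. For $x\ge0$, the event $Tx\le h$ is the event that $\xi_k\le g_k(x)$ for all $k$. So (6) is the feasible set of (1).

Finally, suppose that $v$ and $v'$ have positive coordinates. Since $D(p)$ is closed, $z/(1+\delta)\notin D(p)$ for some $\delta>0$. Keep $\mu_k$, and take $h_k=1+\delta$ and $\Sigma_k=\alpha_k\alpha_k^T+\varepsilon I_n$. The instance remains admissible. For every $\varepsilon>0$ we have $g_k(\bar x)\le b_k+(1+\delta)/z_k$, so $\bar x\notin X(p)$. For small $\varepsilon$,

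$$g_k(e_1)=\frac{1+\delta+b_kv_k}{\sqrt{v_k^2+\varepsilon}}\ge b_k+\frac1{v_k}\qquad\text{for all }k,$$

and likewise for $e_2$ and $v'$. Hence $e_1,e_2\in X(p)$. □

*Remark 2* In (15), the distribution enters only through the constraint $v\in D(p)$ in $K$ variables. Suppose that $X$ is second-order cone representable. Replacing $D(p)$ by an outer or an inner polyhedron then gives a second-order cone program whose value bounds that of (1) from below or from above. Unlike the lower bound in [4, Theorem 5], this relaxes no products of variables and does not require $X\subseteq\mathbb R^n_+$.

**Corollary 1** *Let $C$ be Archimedean and let $m_k<\tau_k<\infty$. Suppose that $v\mapsto\psi(\Psi_k(m_k+1/v))$ is convex on $[0,1/(\tau_k-m_k))$ for every $k$. Then every $p>\max_k\Psi_k(\tau_k)$ is a convexity level. The hypothesis holds if $\Psi_k$ has a density $f_k$ such that $(t-m_k)^2f_k(t)$ is nonincreasing for $t>\tau_k$.*

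*Proof.* For such $p$ we have $b_k=m_k$, and $D(p)$ lies in the product of the stated intervals by (4). By (5), it is a sublevel set of a convex function there, so Theorem 1 applies. For the last assertion, as in [9, Lemma 3.1], write

$$1-\Psi_k(m_k+1/v)=\int_0^vu^{-2}f_k(m_k+1/u)\,du.\tag{17}$$

The integrand is nondecreasing, so $\Psi_k(m_k+1/v)$ is concave in $v$. It remains to recall that $\psi$ is convex and decreasing. □

Corollary 1 already contains the convexity theorem of [4]. Take $m_k=(\mu_k^T\Sigma_k^{-1}\mu_k)^{1/2}$, which is at most $\|\mu_k\|/\sqrt{\lambda_{\min}(\Sigma_k)}$. The function $(t-m_k)^2t^{-r_k-1}$ is nonincreasing for $t>\frac{r_k+1}{r_k-1}m_k$. Hence the argument of $\Psi_k$ in (2) is a valid choice of $\tau_k$. For $\mu_k=0$ and $r_k=1$, take $\tau_k=t_k^*$.

*Example 1* Theorem 1 also applies to normal rows with a Gaussian copula, a case excluded in [4]. We test $D(p)$ by the spherical-radial argument of [2]. Write the standardized normal vector as $\rho L\omega$. Here $L$ has unit rows, $\rho$ has the $\chi_K$ distribution, and $\omega$ is independent of $\rho$ and uniform on the sphere. With $\ell_k=\max\{(L\omega)_k,0\}\le1$, we have for $t_1,\dots,t_K>0$

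$$C(\Phi(t_1),\dots,\Phi(t_K))=\mathbb E\,\min_k\mathbb P\{\ell_k\rho\le t_k\mid\omega\}.$$

For $0<\ell\le1$, the function $(t-m_k)^2t^{K-1}e^{-t^2/(2\ell^2)}$ is nonincreasing for $t\ge m_k+\sqrt{K+1}$. Put $t_k=m_k+1/v_k$. By (17), each term in the minimum is concave in $v$ on $[0,1/\sqrt{K+1})^K$. So every $p>\Phi(\max_km_k+\sqrt{K+1})$ is a convexity level. We do not claim that this particular bound is sharp.

### 4.2 Archimedean copulas

**Assumption 1** *The copula is Archimedean, each $\Psi_k$ is continuous, and each $F_k:=\psi\circ\Psi_k$ is a profile.*

Let $G_k(v)=F_k(m_k+1/v)$. With $t=m_k+1/v$, differentiation gives $G_k'(v)=(t-m_k)^2/R_k(t)$ and

$$a_k(F_k(t))=A_k(t):=R_k'(t)-\frac{2R_k(t)}{t-m_k},\qquad t>m_k.\tag{18}$$

**Theorem 2** *Under Assumption 1, $p$ is a convexity level if and only if $p>\max_k\Psi_k(m_k)$ and (9) holds with $\beta=\psi(p)$ and the functions (18). If every $F_k$ satisfies (R2), then (9) may be replaced by the two-row condition (10). Whenever $p$ is not a convexity level, both counterexamples of Theorem 1 exist.*

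*Proof.* By (5), $D(p)$ is the set $E_\beta$ built from the functions $\tilde G_k(v)=F_k(b_k+1/v)$. In particular, $D(p)$ is the closure of $D(p)\cap(0,\infty)^K$. If $D(p)$ is not convex, neither is this intersection, which proves the last assertion.

Suppose that $p\le\Psi_i(m_i)$ for some $i$. Then $b_i=q_i$, and $D(p)$ contains $\mathbb R_+e_i$. Take $j\ne i$. Since $\sup\tilde G_k=F_k(b_k)\ge\beta$ for all $k$, we can choose $v_i,v_j$ with $\tilde G_i(v_i)=\tilde G_j(v_j)=2\beta/3$. Then $v_je_j\in D(p)$, but $v_je_j+v_ie_i\notin D(p)$. So $e_i$ is not a recession direction, and $D(p)$ is not convex.

If $p>\max_k\Psi_k(m_k)$, then $\tilde G_k=G_k$ and $\beta<\min_k\sup G_k$. The first assertion now follows from Theorem 1 and Lemma 2.

For the second assertion, put $s=t-m_k\in(0,t]$. By (11), $F_kA_k=1+M_k'-2M_k/s$. Under (R2),

$$(F_kA_k)'=M_k''-2M_k'/s+2M_k/s^2\ge0.$$

Since $y=F_k(t)$ decreases in $t$, the function $ya_k(y)$ is nonincreasing. The last part of Lemma 2 applies. □

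Now let $\Psi_k=\Psi$ and $m_k=m$ for all $k$, and drop the index. The vectors $\mu_k$ and matrices $\Sigma_k$ may still differ between rows. Since $A(t)\to-\infty$ as $t\downarrow m$, we can define

$$\tau:=\sup\{t>m\mid A(t)<0\}\in(m,\infty].$$

Let $p^*$ be the smallest number in $[1/2,1]$ such that every $p\in(p^*,1)$ is a convexity level.

**Theorem 3** *Let Assumption 1 hold with a common marginal $\Psi$ and a common bound $m$.*

1. *We have $1-\Psi(\tau)\le1-p^*\le2(1-\Psi(\tau))$. In particular, $p^*<1$ if and only if $\tau<\infty$.*
2. *Suppose that $F$ is regular and $\tau<\infty$. Then $\tau$ is the only zero of $A$, and $p\in(1/2,1)$ is a convexity level if and only if*

$$p\ge p^*=\psi^{-1}\big(2\psi(\Psi(\tau))\big).\tag{19}$$

*Proof.* 1. If $\tau<\infty$, then $G$ is convex on $[0,1/(\tau-m))$, and Corollary 1 gives $p^*\le\Psi(\tau)$. For $\tau=\infty$ this bound is trivial.

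Next take $t>m$ with $A(t)<0$, and let $p=C(\Psi(t),\Psi(t),1,\dots,1)<1$. We show that $p^*\ge p$. This is clear if $p\le1/2$. Otherwise $\beta=\psi(p)=2F(t)$. Either $p\le\Psi(m)$, or (10) fails at $y=\beta/2$ and hence (9) fails. By Theorem 2, $p$ is not a convexity level, so again $p^*\ge p$. By (4), $p^*\ge2\Psi(t)-1$. Now let $t\to\tau$ along such points.

2. Differentiating (18) gives $RA'=S+\frac12A^2$, an identity in which $m$ does not appear. For $y=F(t)$ we have $dt/dy=-R$, so

$$a'(y)=-S(F^{-1}(y))-\tfrac12a(y)^2,\qquad0<y<F(m).\tag{20}$$

By (R1), $a$ is strictly decreasing. Its only zero is $y^*=F(\tau)$, and $a(y)\to-\infty$ as $y\uparrow F(m)$.

We compare the two sides of $y^*$ by an argument of Sturm type. For $0\le\delta<\min\{y^*,F(m)-y^*\}$ put

$$a_\pm=a(y^*\pm\delta),\qquad S_\pm=S(F^{-1}(y^*\pm\delta)),\qquad\Delta(\delta)=a_-+a_+ .$$

By (20),

$$\Delta'=(S_--S_+)+\tfrac12(a_--a_+)\Delta,\qquad\Delta(0)=0 .$$

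Condition (R1) gives $S_-\ge S_+$, so $\Delta\ge0$ by variation of constants. If $F(m)-y^*<y^*$, then $\Delta$ would tend to $-\infty$ at the right end of its domain, which is impossible. Therefore

$$2y^*\le F(m),\qquad a(y)+a(2y^*-y)\ge0\quad(0<y<2y^*).$$

Since $a$ decreases, (10) holds for every $\beta<2y^*$. As in the proof of Theorem 2, (R2) and Lemma 2 show that these sets $E_\beta$ are convex. The set $E_{2y^*}$ is the closure of their increasing union, so it is convex too.

If $\psi(p)\le2y^*$, then $\psi(p)\le F(m)$. Hence $b_k=m$ and $D(p)=E_{\psi(p)}$, so $p$ is a convexity level by Theorem 1. If $\psi(p)>2y^*$, then either $p\le\Psi(m)$ or $a(\psi(p)/2)<0$. In both cases Theorem 2 shows that $p$ is not a convexity level. □

*Remark 3* The value (19) is strictly smaller than $\Psi(\tau)$ and does not depend on $K$. For $p^*\le p<\Psi(\tau)$, the summands $G(v_k)$ are not convex on $D(p)$. These levels therefore cannot be reached by proving convexity row by row. The negative curvature of one row is offset by the positive curvature of the others.

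### 4.3 Special case: normal, Student and Laplace rows with a Gumbel–Hougaard copula

Let $f$ be the density of $\Psi$. For $F=(-\ln\Psi)^\theta$ we have $R=\Psi(-\ln\Psi)^{1-\theta}/(\theta f)$. Hence

$$\Lambda(t):=\frac{R'(t)}{R(t)}=-\frac{f'(t)}{f(t)}+\frac{f(t)}{\Psi(t)}\left(1+\frac{\theta-1}{-\ln\Psi(t)}\right),$$

and $A(t)$ has the sign of $(t-m)\Lambda(t)-2$.

**Theorem 4** *Let the rows be all normal, all Student with the same $\nu\ge2$, or all Laplace. Let $C$ be the Gumbel–Hougaard copula with $\theta\ge1$, and let $m_k=m\ge0$ for all $k$. Then the equation $(t-m)\Lambda(t)=2$ has exactly one root $\tau>m$. For every $K\ge2$, a level $p\in(1/2,1)$ is a convexity level if and only if*

$$p\ge\Psi(\tau)^{2^{1/\theta}}.\tag{21}$$

*At every lower level $p>1/2$, both counterexamples of Theorem 1 exist in every dimension $n\ge2$.*

*Proof.* By Lemmas 3 and 4, $F$ is regular. As $t\to\infty$, the product $t\Lambda(t)$ tends to infinity in the normal and Laplace cases, and to $\nu\theta+1>2$ in the Student case. Hence $\tau<\infty$ and Theorem 3 applies. For $\psi(u)=(-\ln u)^\theta$, formula (19) becomes (21). The last assertion follows from Theorem 2. □

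For normal rows $\Lambda(t)>t$, so $\tau<\tau_0$. Thus (21) is strictly below (3) for all $m\ge0$ and $\theta\ge1$.

*Example 2* Student densities with $\nu\le1$ violate the decrease assumption of [4], even for centered rows. The limit $t\Lambda(t)\to\nu\theta+1$ holds for all $\nu>0$. By the first part of Theorem 3, $p^*<1$ if $\nu\theta>1$, and $p^*=1$ if $\nu\theta<1$.

Independent Cauchy rows ($\nu=\theta=1$) lie on the boundary. Here $R=\pi(1+t^2)\Psi$, and

$$(t-m)A(t)=t-m-2\pi(1+mt)\Psi(t)=(1-2\pi m)t+m-2\pi+O(1/t).$$

So in this case $p^*<1$ if and only if $m<1/(2\pi)$.

## 5 Numerical values

Table 1 compares (3) with the exact threshold (21) for normal rows. The entries are rounded to three decimals and are not used in any proof.

| $m$ | Level (3) | Exact, $\theta=1$ | Exact, $\theta=2$ | Exact, $\theta=10$ |
|---|---|---|---|---|
| 0 | 0.921 | 0.824 | 0.696 | 0.544 |
| 1 | 0.977 | 0.953 | 0.914 | 0.859 |
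| 2 | 0.997 | 0.994 | 0.988 | 0.980 |

**Table 1** Convexity thresholds for normal rows with Mahalanobis norms at most $m$.

## 6 Conclusion

For elliptical rows with a fixed copula and $p\in(1/2,1)$, convexity for all data with given Mahalanobis bounds is equivalent to convexity of the single set $D(p)$. When $p>\max_k\Psi_k(m_k)$, the same set and $2K$ second-order cones, together with linear inequalities, describe the chance constraint exactly. For the families of Theorem 4, the resulting threshold cannot be lowered without further information on the instance. Copulas that vary with the decision are not covered by these results.
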